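# The Lai–Robbins Bound for Non-stationary Bandits with Convergent Averages

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the $K$-armed bandit in which an oblivious adversary assigns an arbitrary distribution on $[0,1]$ to every arm at every round. Performance is measured by the pseudo-regret against the best fixed arm. We construct one anytime algorithm, knowing only $K$, with three guarantees. On every sequence, its regret after $T$ rounds is at most $36\sqrt{KT}$. If the cumulative lead of one arm over each other arm eventually grows linearly, its regret is $O(\ln T)$ as $T\to\infty$. If the time-averaged means converge, however slowly, to limits $\mu_k$ with a unique maximum $\mu^*$, its regret is at most $\big(\sum_{k:\mu_k<\mu^*}(\mu^*-\mu_k)/\mathrm{kl}(\mu_k,\mu^*)+o(1)\big)\ln T$. This is the Lai–Robbins constant, which is already optimal for i.i.d. Bernoulli rewards. If the time-averaged distributions also converge, the algorithm attains the Burnetas–Katehakis constant. The results apply in particular to individual deterministic sequences, and they answer the asymptotic form of a question of Pogodin and Lattimore.

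## 1 Introduction

In the multi-armed bandit problem, a player repeatedly chooses one of $K$ arms and observes only the reward of that arm. Her *regret* compares her expected total reward with that of the best fixed arm. How small it can be depends on how the rewards are generated.

In the **stochastic** problem, each arm produces i.i.d. rewards. The optimal regret is then known exactly to first order. It is $\ln T$ times a constant identified by Lai and Robbins [12] and, for general distributions, by Burnetas and Katehakis [7]. Matching algorithms are given in [8, 11].

In the **adversarial** problem, rewards are arbitrary and the minimax regret has order $\sqrt{KT}$ [2, 3].

**Best of both worlds.** Several algorithms perform well in both problems [4, 6, 17, 19]. TSALLIS-INF [20] has the optimal order in each, and keeps a logarithmic regret under a self-bounding condition. This condition covers means that drift while the gaps stay fixed. It gives no logarithmic bound when other arms are substantially better on a constant fraction of the rounds.

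**Positive mean gap.** Allesiardo, Féraud and Maillard [1] argue that stationarity is not the reason for logarithmic regret. They show that successive elimination with a shuffled round-robin keeps its guarantee when one arm stays ahead *on average*, for every weighting of the rounds that the algorithm may produce. For unweighted averages, Seldin and Slivkins [17] obtain a regret $O(\ln^3T)$. Pogodin and Lattimore [15] improve this to $O(\ln^2T\ln\ln T)$, together with the minimax rate. They also ask for an instance-optimal adversarial algorithm, and note that they know no obstacle to the KL-UCB bound holding with time averages in place of means.

**Our contribution.** We show that, asymptotically and against an oblivious adversary, non-stationarity costs nothing once the averages converge and one arm is strictly best in the limit. A single algorithm has:

- regret at most $36\sqrt{KT}$ on every sequence (Theorem 1);
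- regret $O(\ln T)$ on every sequence with a positive asymptotic mean gap (Theorem 2);
- the exact stationary constant of the limiting instance, on every sequence with convergent averages and a unique best limit (Theorem 3).

No rate of convergence, mixing condition or variation budget is assumed. The arm with the highest instantaneous mean may change at every round. The last two guarantees are asymptotic, and Remark 2 shows that no such bound can hold uniformly in terms of the averages at the horizon. The algorithm is designed to establish these statements, not for practical use.

Section 2 gives the setting. Section 3 presents the algorithm and its first two guarantees. Section 4 gives the exact constant.

## 2 Setting

**The problem.** We use the model of [1]. Let $K\ge2$. Before the game, an adversary fixes a distribution $D_k(t)$ on $[0,1]$, with mean $\mu_k(t)$, for each arm $k\in[K]$ and round $t\ge1$. The rewards $y_k(t)\sim D_k(t)$ are independent. At round $t$ the player chooses $k_t$ and observes $y_{k_t}(t)$. Point masses are allowed, so every deterministic sequence is a special case.

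**The notion of regret.** The regret against arm $k$ and the regret are
$$R_T(k)=\mathbb E\sum_{t=1}^T\big(\mu_k(t)-\mu_{k_t}(t)\big),\qquad R_T=\max_kR_T(k).$$

**Assumption 1** (Positive mean gap). *There is an arm $k^*$ such that*
$$\Delta:=\min_{k\ne k^*}\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big(\mu_{k^*}(t)-\mu_k(t)\big)>0 .$$

This is an unweighted, asymptotic form of the assumption of [1]. It is called linear separation in [15].

**The stationary constant.** For a distribution $\nu$ on $[0,1]$ with mean below $\mu$, let $\mathcal K(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $\mu$. The duality of Honda and Takemura [11] states that
$$\mathcal K(\nu,\mu)=\sup\Big\{\mathbb E_{y\sim\nu}\ln\big(1+\lambda(\mu-y)\big):\lambda\ge0,\ \lambda(1-\mu)<1\Big\}.\tag{1}$$
Both sides are infinite when $\mu=1$. If $\nu$ is Bernoulli with mean $x$, then $\mathcal K(\nu,\mu)$ is the binary relative entropy $\mathrm{kl}(x,\mu)$.

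**Two known algorithms.** We use the following results.

- TSALLIS-INF has regret at most $5\sqrt{Kn}$ after $n$ rounds, for every $n$ and every sequence [20].
- Let EXP3 be tuned for $P$ actions, at most $n$ rounds and losses in $[-B,B]$. Let $\theta_b$ be its action at round $b$, and $u_b(\theta)$ the conditional mean loss of action $\theta$ given the past. For every fixed $\theta$, and up to any stopping time, $\mathbb E\sum_b(u_b(\theta_b)-u_b(\theta))\le2B\sqrt{2nP\ln P}$ [3, 5].

## 3 Logarithmic Regret under a Positive Mean Gap

This section presents SHUFFLING WITH CREDITS AND RESETS (SCR, see Algorithm 1).

### 3.1 The algorithm

**The credit mechanism.** The algorithm mostly plays one arm, the *leader*. For each other arm $k$ it keeps a non-negative *credit* $\Phi_k$, which estimates the player's lead over $k$.

Suppose that the leader pays $m$ per round. Sample arm $k$ with probability $1/(\lambda\Phi_k)$ per round and, on receiving $y$, multiply $\Phi_k$ by $1+\lambda(m-y)$. The expected change of the credit is $m-\mu_k(t)$, which is the change of the lead. A non-negative credit therefore certifies a small regret. The credit also grows at most linearly in expectation, while its logarithm gains $\mathbb E\ln(1+\lambda(m-y))$ per sample. By (1), this suggests about $\ln T/\mathcal K$ samples.

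Without stationarity there are two difficulties. First, the credit sometimes falls to a small fraction of $t$, and a short stretch of rounds, invisible in the averages, can then exhaust it. This may happen too often to pay $\sqrt t$ for a minimax algorithm each time. Second, the player does not know how long a stretch must be to be representative. Random resets deal with the first difficulty, and online tuning deals with the second.

**Shuffling.** A *token* is an instruction to play a given arm once. To *shuffle* tokens into a set of rounds $W$ is to place them on distinct, uniformly random rounds of $W$.

**Lemma 1.** *Suppose that $n$ of the tokens shuffled into $W$ belong to arm $k$. The reward of each has distribution $|W|^{-1}\sum_{t\in W}D_k(t)$. Let $\bar\mu$ be the mean of this distribution and $\hat\mu$ the average of the $n$ rewards. Then $\mathbb E|\hat\mu-\bar\mu|\le1/(2\sqrt n)$, and each one-sided deviation of size $x$ has probability at most $e^{-2nx^2}$.*

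**Resets.** Define $G(\alpha)=500K/\alpha^3$. The next subroutine restarts exploration at random times and stops it as soon as it has lost money. Its cost against the leader does not grow with the number of rounds.

**Lemma 2.** *For every arm $\ell$, every $\alpha\in(0,1)$ and every $N\ge1$, there is an algorithm $\mathrm{GUARD}(\ell,\alpha,N)$ with the following property. Over the first $n\le N$ rounds of any sequence, its regret is at most $0.9\,G(\alpha)$ against $\ell$ and at most $\alpha N+0.9\,G(\alpha)$ against every arm.*

**Calendar and state.** *Epoch* $i$ consists of the rounds $2^i,\dots,2^{i+1}-1$. It belongs to *stage* $r=\lfloor\log_4i\rfloor$. Stage $r$ is cut into $3\cdot2^r$ *blocks* of $2^r$ epochs. Put $\Lambda_r=G(1/(8r^{13}))$. Let $i_0$ be the smallest power of $4$ such that every $i\ge i_0$ satisfies
$$r\ge4,\qquad r^{13}\le i,\qquad G\Big(\frac1{8i^2}\Big)+Ki^4\le2^{i/2}\le\frac{2^i}{8i^2}.\tag{2}$$

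The state consists of the credits and of a leader $\ell$, which may be absent. The leader's credit is zero. Without a leader, all credits are zero. At the start of epoch $i$ we write
$$w_k=\Phi_k/2^i,\qquad w=\min_{k\ne\ell}w_k .$$
To *trim* is to replace each $\Phi_k$ by $\min(\Phi_k,2^i)$.

Each block uses a parameter $\theta$ from a finite set $\Theta_r$. This set contains the symbol $\varnothing$ and all tuples $(q,m,\lambda_1,\dots,\lambda_K)$ such that:

- $q$ is a power of $2$ in $[4,r]$;
- $m\in[0,1]$ and $\lambda_k\in(0,q]$ are multiples of $1/q$;
- $\lambda_k(1-m)\le1-1/q$ for every $k$.

We write $M=q^{12}$. For fixed $K$, both $|\Theta_r|$ and $\Lambda_r$ are bounded by polynomials in $r$.

The game is played in three kinds of *steps*. The first two last one epoch and record a cost $U_i$, which starts at zero.

**Betting epoch.** Cut the epoch into $M$ windows of $L=2^i/M$ rounds. In each window, treat each arm $k\ne\ell$ as follows.

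- If $\Phi_k\ge q^2L$, the arm is *rich*. With probability $p_k=L/(\lambda_k\Phi_k)$, create one token for $k$ and one for $\ell$. If they are created and return $y$ and $y'$ respectively, multiply $\Phi_k$ by $1+\lambda_k(m-y)$ and add $y'-y$ to $U_i$.
- Otherwise the arm is *poor*. Create $q$ tokens for $k$, add $L/q$ to $\Phi_k$, and add $q$ to $U_i$.

Shuffle the tokens into the window and play $\ell$ on its other rounds. Updates are made at the end of the window.

There is an *alarm* if the total reward $Y$ of the window is below $mL$, or if the tokens of some poor arm average more than $m-1/q$. After an alarm, finish the epoch with $\mathrm{GUARD}(\ell,1/(4M),2^i)$, set $\Phi_k=L/2$ for all $k\ne\ell$, and add $G(1/(4M))$ to $U_i$.

**Guarded epoch.** Trim, then put $\alpha=w/8$. Shuffle $\lceil\alpha^{-2}\rceil$ tokens per arm into the epoch, and run $\mathrm{GUARD}(\ell,\alpha,2^i)$ on the other rounds. Let $\hat\mu_k$ be the average reward of the tokens of arm $k$. For $k\ne\ell$, set
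$$\Phi_k\leftarrow\Phi_k/2+2^i(\hat\mu_\ell-\hat\mu_k)^+ .$$
Put $U_i=\min(G(\alpha),\Lambda_r)$.

**Election.** This step covers the $r$ epochs starting with epoch $i$, that is, $N=2^{i+r}-2^i$ rounds. Shuffle $i^4$ tokens per arm into them. On the other rounds, run $\mathrm{GUARD}(\ell,1/(8i^2),N)$ if there is a leader, and TSALLIS-INF otherwise.

Let $\hat g$ be the difference between the two largest token averages. If $\hat g\ge8/i$, the arm with the largest average becomes the leader and every other credit is set to $\hat gN/2$. Otherwise the step ends without a leader.

---

**Algorithm 1** SHUFFLING WITH CREDITS AND RESETS (SCR)

Run TSALLIS-INF before epoch $i_0$, and enter that epoch without a leader. From then on:

1. At the start of each stage $r$, create one copy of EXP3 on $\Theta_r$ per arm, tuned for $3\cdot2^r$ rounds and losses in $[-2^r\Lambda_r,2^r\Lambda_r]$.
2. If a block starts with a leader and no election is in progress, trim and draw $\theta$ from the leader's copy. The loss returned to this copy is the sum of the $U_i$ of the block, stopped at its first election if there is one. Any other block uses $\theta=\varnothing$.
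3. Whenever a new step must start, at some epoch $i$:
   - **if** there is no leader or $w<1/i$, hold an election;
   - **else if** $\theta\ne\varnothing$ and $w\ge2/M$, play a betting epoch;
   - **else** play a guarded epoch.

---

**Origin of the ingredients.** Shuffling and random resets come from [1], and Lemma 1 is a version of Hoeffding's bound for sampling without replacement [10]. The multiplicative update is the betting form of (1) [11, 18]. Sampling at a rate inversely proportional to an estimated lead is characteristic of log-barrier methods [19]. Falling back on an adversarial algorithm goes back to [6], and negative regret is used as a reserve in [4, 16]. Unequal regret against different arms is studied in [13]. The stopping rule of GUARD is of the type introduced by Page [14]. Tuning one bandit algorithm with another follows [9].

### 3.2 Analysis

The proofs are in the appendix.

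**Theorem 1.** *For every sequence of distributions and every $T\ge1$, SCR satisfies $R_T\le36\sqrt{KT}$.*

**Theorem 2.** *Under Assumption 1, SCR satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le c(K,\Delta),$$
*where $c(K,\Delta)$ is finite and depends only on $K$ and $\Delta$.*

The order $\ln T$ is optimal, since stationary instances with a unique best arm satisfy Assumption 1. We do not claim that $c(K,\Delta)$ has the optimal dependence on $K$ and $\Delta$.

## 4 The Exact Constant under Convergent Averages

**Assumption 2** (Convergent averages). *For each arm, $\frac1T\sum_{t\le T}\mu_k(t)$ converges to a limit $\mu_k$. A single arm $k^*$ has the largest limit $\mu^*$.*

We write $\Delta_k=\mu^*-\mu_k$. Assumption 2 implies Assumption 1.

**Theorem 3.** *Under Assumption 2, SCR satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\sum_{k\ne k^*}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu^*)}.\tag{3}$$
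*If in addition $\frac1T\sum_{t\le T}D_k(t)$ converges weakly to $\nu_k$ for each $k\ne k^*$, then*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\sum_{k\ne k^*}\frac{\Delta_k}{\mathcal K(\nu_k,\mu^*)}.\tag{4}$$

**Corollary 1.** *Provided that one arm has the strictly largest long-run mean, (4) holds for:*

1. *every periodic sequence of distributions;*
2. *almost every realization of any stationary ergodic process of reward vectors, viewed as a deterministic sequence;*
3. *any of these sequences after arbitrary changes, fixed before the game, on a set of rounds of density zero, with regret measured on the changed sequence.*

In each case the averaged distributions converge. The second case uses the ergodic theorem.

**Remark 1** (Optimality). Consider any algorithm whose regret is $o(T^a)$, for every $a>0$, on all stationary instances with a unique best arm. On the stationary instance $(\nu_k)$, its $\liminf R_T/\ln T$ is at least the right side of (4) [7, 12]. Hence no such algorithm can improve (4) as a function of the limiting distributions. Bernoulli instances show the same for (3) as a function of the limiting means.

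**Remark 2** (Why the statement is asymptotic). Fix any algorithm and an even $T\ge2K$. By the minimax lower bound [3], some stationary instance with best arm $k$ forces regret $\Omega(\sqrt{KT})$ in the first $T/2$ rounds. Continue it with reward $1$ for $k$ and $0$ for the other arms. All average gaps at time $T$ are then at least $1/2$, yet $R_T=\Omega(\sqrt{KT})$. So the question of [15] has a negative answer if it is read uniformly over sequences at a finite horizon.

## 5 Conclusion

Against an oblivious adversary, the optimal asymptotic regret of stationary bandits can be guaranteed from convergent time averages with a unique best arm. The same algorithm keeps the minimax order on every sequence, and a positive mean gap alone gives it logarithmic regret.

Two questions remain. One is the optimal constant under Assumption 1 when the averages do not converge. The other is to obtain Theorem 3 with a practical algorithm, since SCR leaves its initial phase only after an astronomically long time.

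## A Technical results

### A.1 Proof of Lemmas 1 and 2

**Lemma 1.** Each token lands on a uniform round, which gives the first claim. Let $\phi_t=\mathbb Ee^{sy_k(t)}$. Then $\mathbb Ee^{sn\hat\mu}$ is the average of $\prod_{t\in S}\phi_t$ over the $n$-subsets $S$ of $W$. Maclaurin's inequality bounds it by $(|W|^{-1}\sum_t\phi_t)^n$. Hoeffding's lemma bounds this by $e^{sn\bar\mu+ns^2/8}$. The tail bound follows, and so does $\operatorname{Var}\hat\mu\le1/(4n)$. □

**Lemma 2.** Cut time into *slots* of $h=\lceil144K/\alpha^2\rceil$ rounds. In an *inactive* slot, play $\ell$. In an *active* slot, play $\ell$ on one uniformly random round, with reward $y$, and run a fresh copy of TSALLIS-INF on the other rounds. Let $X$ be the total reward of the slot minus $hy$, so that $|X|\le h$.

Mark each slot independently with probability $\pi=\min(1,2h/(\alpha N))$. A *probe* starts at a marked slot if no probe is running. It ends as soon as the sum of its values $X$ is negative. The active slots are those that belong to a probe.

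Draw all internal randomness in advance, so that $X_j$ is defined for every slot $j$, active or not. The $X_j$ and the marks are then independent. The indicator $o_j$ that slot $j$ is active is independent of $X_j$.

The mean $\mathbb EX_j$ is the expected gain over $\ell$ from activating slot $j$. Since $5\sqrt{Kh}+1\le\alpha h/2$, every arm $k$ satisfies
$$\mathbb EX_j\ge\sum_{t\in\text{slot }j}\big(\mu_k(t)-\mu_\ell(t)\big)-\alpha h/2.\tag{5}$$

Consider the $J$ complete slots among the first $n$ rounds. The remaining rounds cost at most $h$. Let $S$ be the number of marked slots among the $J$, so that $h\,\mathbb ES\le\pi N\le2h/\alpha$.

The running total of a probe is never below $-h$. The regret against $\ell$ on the complete slots is therefore
$$-\mathbb E\sum_jo_jX_j\le h\,\mathbb ES\le2h/\alpha .$$
By (5), the regret against any arm is at most $\alpha N/2+\mathbb E\sum_j(1-o_j)X_j$.

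Call $j$ a *ladder index* if $X_j+\dots+X_{j'}\ge0$ for all $j'\in[j,J]$. Let $j^*$ be the first marked ladder index, or $J+1$ if there is none. All slots from $j^*$ on are active. Let $S'$ be the number of ladder indices before $j^*$. By independence of the marks, $h\,\mathbb ES'\le h(1-\pi)/\pi\le\alpha N/2$.

If $j$ is not a ladder index, the shortest stretch starting at $j$ with a negative sum contains no ladder index. So $[1,j^*)$ splits into ladder indices and stretches with negative sums, and $\sum_{j<j^*}X_j\le hS'$. Hence
$$\sum_j(1-o_j)X_j=\sum_{j<j^*}X_j-\sum_{j<j^*}o_jX_j\le hS'+hS .$$
Both claims follow, because $2h/\alpha+h\le435K/\alpha^3\le0.9\,G(\alpha)$. □

### A.2 Proof of Theorem 1

We first bound the credits from below. We then show that they pay for the regret, and finally sum over the steps. A prime denotes a value at the end of a step.

**Step 1. Lower bounds on the credits.**

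In a betting epoch, a rich arm has $p_k\le1/q$, and its multiplier is at least $1/q$. Until an alarm, an arm that has once been rich keeps a credit of at least $qL$, and a poor arm gains $L/q$ per window. All non-leader credits are thus at least $2L$ at the start of each window. Without an alarm they end at $qL$ or more.

The three kinds of steps therefore satisfy the following bounds.

- (P1) A betting epoch ends with $w'\ge1/(4M)\ge1/i$. Without an alarm, $w'\ge2/M$.
- (P2) A guarded epoch ends with $w_k'=\min(w_k,1)/4+(\hat\mu_\ell-\hat\mu_k)^+/2$ for each $k\ne\ell$.
- (P3) An election that returns a leader ends with $w'\ge\hat g/4\ge2/i$.

In particular, every step that starts with a leader has $w\ge1/(4i)$.

GUARD is always called with $\alpha\ge1/(8i^2)$, and a step uses at most $Ki^4$ tokens. By (2), $G(\alpha)\le\alpha2^i$. Also, the regret against the leader over any initial part of a step is at most $2^{i/2}$.

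**Step 2. The credit inequality.**

**Lemma 3.** *Consider a step starting at epoch $i$, and condition on the past. Let $t'$ be one of its rounds, and let $\rho_k$ be the expected regret against $k$ from the start of the step to $t'$. Put $e=2^{-i}$ if there is a leader different from $k$, and $e=7\sqrt{Kt'}$ otherwise. Then $\rho_k\le\Phi_k+e$. If $t'$ is the last round of the step, then*
$$\rho_k+\mathbb E\Phi_k'\le\Phi_k+e.\tag{6}$$

*Proof.* In betting and guarded epochs the leader's credit stays zero, so Step 1 settles the case $k=\ell$. For these two kinds of steps, let $k\ne\ell$.

*Betting epoch.* Consider one window. If $k$ is poor, let $\tilde\mu$ be the average reward of its tokens. If $k$ is rich, let $\tilde\mu=m+\xi(y-m)/p_k$, where $\xi$ indicates that its token was created. In both cases $L\tilde\mu$ is an unbiased estimate of the total mean reward of $k$ in the window.

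So $\tilde\Phi=\Phi_k+Y-L\tilde\mu$ has expectation $\Phi_k$ minus the regret of the window. Explicitly,
$$\tilde\Phi=(Y-mL)+\begin{cases}\Phi_k\big(1+\xi\lambda_k(m-y)\big)&\text{if $k$ is rich,}\\ \Phi_k+L(m-\tilde\mu)&\text{if $k$ is poor.}\end{cases}$$
Without an alarm, $\tilde\Phi$ is at least the updated credit. In all cases $\tilde\Phi\ge L$: it is at least $qL-L$ for a rich arm and at least $\Phi_k-L$ for a poor one.

After an alarm, GUARD costs at most $L/4+G(1/(4M))\le L/2$ on any initial part, and the final credit is $L/2$. Both are covered by $\tilde\Phi\ge L$. Summing over the windows gives (6). An incomplete window costs at most $L$, which is less than the current credit. This gives the first claim.

*Guarded epoch.* The tokens cost at most $0.1\,G(\alpha)$. By Lemma 2, on any initial part,
$$\rho_\ell\le G(\alpha)\le\alpha2^i,\qquad\rho_k\le2\alpha2^i\le\Phi_k .$$
Let $g$ be the average of $\mu_\ell(t)-\mu_k(t)$ over the epoch. On the whole epoch $\rho_k=\rho_\ell-2^ig$, so $\rho_k\le2^i(2\alpha-g^+)$. Lemma 1 gives $\mathbb E(\hat\mu_\ell-\hat\mu_k)^+\le g^++\alpha$. Therefore
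$$\rho_k+\mathbb E\Phi'_k\le3\alpha2^i+\Phi_k/2\le\Phi_k .$$

*Election.* Without a leader, every arm has $\rho_k\le5\sqrt{Kt'}+Ki^4\le6\sqrt{Kt'}$. With a leader, every arm has
$$\rho_k\le\frac N{8i^2}+2^{i/2}\le\frac N{4i^2}\le\frac{2^i}{4i},$$
since $2^i\le N\le2^i\sqrt i$. The last quantity is at most $\Phi_k$ when $k\ne\ell$. With Step 1, this proves the first claim.

Now take the whole step. Let $j$ be its best arm on average, and let $g_k\ge0$ be the average gap between $j$ and $k$. Then $\rho_k=\rho_j-Ng_k$.

Call the election *accurate* if every token average is within $1/i$ of its mean. By Lemma 1 this fails with probability at most $2Ke^{-2i^2}$. If the election is accurate and $\Phi_k'>0$, then $g_k\ge\hat g-2/i\ge\hat g/2+1/i$. Since $\Phi'_k\le N$ always, (2) gives
$$\mathbb E\Phi'_k\le N(g_k-1/i)^++2^{-i}.$$
If $g_k<1/i$, then (6) follows from the bounds on $\rho_k$ above. Otherwise
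$$\rho_k+\mathbb E\Phi_k'\le\rho_j-N/i+2^{-i}.$$
This is at most $2^{-i}$ with a leader, and at most $7\sqrt{Kt'}$ without one. □

**Step 3. Summation.**

The credits start at zero, and trimming only lowers them. So Lemma 3 telescopes. Complete steps end at distinct rounds of the form $2^j-1$, and at most one step is incomplete at time $T$. Adding the initial phase,
$$R_T(k)\le5\sqrt{KT}+7\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt{KT}\le36\sqrt{KT}.\qquad\square$$

### A.3 Proof of Theorem 2

The first two steps show that low credits and elections are rare. The third reduces the regret to the loss of one parameter, and the fourth applies this to $\varnothing$.

"Late" means after some deterministic epoch that may depend on the sequence. The constants $C$ and $c>0$ may also depend on the sequence. For large $T$ we have $R_T=R_T(k^*)$.

**Step 1. Guarded epochs restore the credits.**

Let $s=\lceil\log_2(8/\Delta)\rceil$ and $k\ne k^*$. For late $a$ and $b\ge a+s$, Assumption 1 gives
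$$\sum_{2^a\le t<2^b}\big(\mu_{k^*}(t)-\mu_k(t)\big)\ge\tfrac78\Delta2^b-2^a\ge\tfrac34\Delta2^b .\tag{7}$$
This has two consequences. A late accurate election returns the leader $k^*$, with $w'\ge\Delta/8$. Also, among any $s$ consecutive late epochs, one has an average gap of at least $3\Delta/4$ between $k^*$ and $k$.

Suppose that such an epoch is guarded, with leader $k^*$. By Lemma 1 and (P2),
$$\mathbb P\big(w_k'<\Delta/4\mid\text{past}\big)\le2\exp\big(-\Delta^2/(32\alpha^2)\big).\tag{8}$$

Let $x\le x_0:=4^{-s}\Delta/4$. Let $A_i(x)$ be the event that epochs $i-s,\dots,i-1$ are all guarded with leader $k^*$, and that epoch $i$ starts with $w<x$.

On this event, (P2) shows that each of the $s$ epochs had $\alpha\le4^sx/8$. It also shows that the failure in (8) occurred for some arm, in the epoch that (7) provides for that arm. Hence, for late $i$ and conditionally on the history before epoch $i-s$,
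$$\mathbb P(A_i(x))\le2K\exp\big(-2\Delta^216^{-s}/x^2\big).\tag{9}$$

**Step 2. Low credits and elections are rare.**

We claim that for late $i$ and $x\in[1/i,r^{-13}]$,
$$\mathbb P(\text{a step starts at epoch $i$ with leader $k^*$ and }w<x)\le Ce^{-c/x^2}.\tag{10}$$

If the previous $s$ epochs are all guarded, use (9). Otherwise, consider the last step that is not guarded.

- If it is a betting epoch, (P1) and (P2) give $w\ge4^{-s}/(4r^{12})>x$.
- If it is an accurate election, then $w\ge4^{-s}\Delta/8>x$.
- Otherwise it is an inaccurate election that started after epoch $i/2$. This has probability at most $Ce^{-ci^2}$.

This proves (10).

Taking $x=1/i$, an election starts at epoch $i$ with leader $k^*$ with probability at most $Ce^{-ci^2}$. The same bound holds for an election that starts without a leader, because a late one must follow an inaccurate election.

Every other election starts with a wrong leader, which the previous election returned. Late accurate elections never do so. The expected total number of elections is therefore finite.

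**Step 3. Reduction to one parameter.**

For a block assigned to the EXP3 copy of $k^*$, let $u(\theta)$ be the expected loss that it returns under $\theta$, given the history at its start.

**Lemma 4.** *Under Assumption 1, suppose that a fixed $\theta$ and a constant $\Gamma\ge0$ satisfy $u(\theta)\le\Gamma2^r+C\Lambda_r$ for every such late block and every history. Then $\limsup R_T/\ln T\le\Gamma/\ln2$.*

*Proof.* Call a step *regular* if it is a betting or guarded epoch with leader $k^*$. The credit of $k^*$ is zero before and after a regular step. So Lemma 3 telescopes over the other steps. By Step 2, their total expected regret against $k^*$ is at most
$$\sum_i\big(2^{-i}+7\sqrt{K2^{2i}}\,Ce^{-ci^2}\big)=O(1).$$
The initial phase also costs $O(1)$.

Now consider regular steps. In a betting epoch, Lemma 1 shows that $y'-y$ has the same mean as the regret caused by the token of a rich arm. The other terms of $U_i$ bound the regret of the poor tokens and of GUARD. A guarded epoch has regret at most $G(\alpha)$, which equals $U_i$ unless $w<r^{-13}$.

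The conditional regret of a regular step is therefore at most
$$\mathbb E[U_i\mid\text{past}]+G(1/(8i))\,\mathbf 1\{w<r^{-13}\}.$$
We always have $|U_i|\le\Lambda_r$. For an incomplete step the same bound holds with $\Lambda_r$ as first term. By (10), the second term has expectation at most $Ci^3e^{-cr^{26}}$. This is summable in $i$, because $i<4^{r+1}$.

Let $I=\lfloor\log_2T\rfloor$. The cost $U_i$ of a regular step is part of a loss returned to the copy of $k^*$, unless its block is the last one or meets an election. Each election meets at most two blocks. These exceptions thus contribute $O(\sqrt I\,\mathrm{polylog}\,I)$ in expectation.

In stage $r$, the EXP3 guarantee bounds the expected returned losses by the expected sum of the $u(\theta)$, plus $2^{3r/2}\mathrm{poly}(r)$. Summing over the stages gives
$$R_T(k^*)\le\Gamma I+O(I^{3/4}\,\mathrm{polylog}\,I).\qquad\square$$

**Step 4. The parameter $\varnothing$.**

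Under $\varnothing$, all epochs of a block are guarded until its first election. The first $s$ of them cost at most $s\Lambda_r$ in total. Each later one costs at most $G(\min(w,1)/8)$, and (9) bounds the lower tail of its $w$.

Integrating this tail bounds the expected cost of each later epoch by a finite $\Gamma$ that depends only on $K$ and $\Delta$. Lemma 4 concludes the proof. □

### A.4 Proof of Theorem 3

We exhibit a parameter to which Lemma 4 applies with an almost optimal $\Gamma$. To prove (3), let $\nu_k$ be the Bernoulli distribution with mean $\mu_k$. To prove (4), let $\nu_k$ be the weak limit. Fix $\eta\in(0,1)$ and, for each $k\ne k^*$, a number $\kappa_k$ with $0<\kappa_k<\mathcal K(\nu_k,\mu^*)$.

**Step 1. Choice of $m$ and $\lambda_k$.**

The function $F(\lambda)=\mathbb E_{\nu_k}\ln(1+\lambda(\mu^*-y))$ is concave and vanishes at zero. By (1), it exceeds $\kappa_k$ at some admissible point. Hence there is an admissible $\lambda>0$ with $F(\lambda)>\kappa_k$ and $F'(\lambda)>0$.

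We have $\lambda F'(\lambda)=1-\mathbb E_{\nu_k}(1+\lambda(\mu^*-y))^{-1}$. By Jensen's inequality, $\mathbb E_{\nu_k}(1+\lambda(\mu^*-y))^{-1/2}<1$.

These inequalities are strict, so they survive small perturbations. We can therefore choose a dyadic $m$ with $\max_{k\ne k^*}\mu_k<m<\mu^*$, dyadic numbers $\lambda_k>0$ with $\lambda_k(1-m)<1$, and $\zeta>0$ such that $Z_k=1+\lambda_k(m-y)$ satisfies
$$\mathbb E\ln Z_k>\kappa_k,\qquad\mathbb EZ_k^{-1/2}<1-\zeta\tag{11}$$
for $y\sim\nu_k$. Put $\lambda_{k^*}=1/2$.

For every large enough power of two $q$, the tuple $\theta=(q,m,\lambda)$ belongs to $\Theta_r$ for all $r\ge q$. We take $q$ large, with $1/M\le\eta$. Further lower bounds on $q$ appear below, and none depends on the epoch.

Once $q$ is fixed, each window is a fixed fraction of its epoch. Convergence of the time averages then implies convergence of the averages over windows. In the setting of (4), this shows that (11) holds for the averaged distribution of every late window.

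The same is true in the setting of (3). Indeed, $\ln Z_k$ is concave in $y$ and $Z_k^{-1/2}$ is convex in $y$. Among distributions on $[0,1]$ with a given mean, the Bernoulli one is thus the worst for both inequalities.

In both settings, the average gap between $k^*$ and $k$ is at most $\Delta_k+\eta$ on every late window.

**Step 2. The potential.**

Define
$$a_k=\frac{\Delta_k+\eta}{\kappa_k},\qquad b_k=\sup_{x>0}\Big(\frac x2-\frac{\zeta x^3}{\lambda_k}\Big),$$
and choose $\beta>0$ with $\beta\sum_{k\ne k^*}b_k\le\eta$. None of these depends on $q$. For $v>0$, let
$$\psi_k(v)=a_k\big(\eta v-\ln(\eta v)\big)+\beta v^{-1/2}\ge0 .$$

Consider a late block played with $\theta$ and with leader $k^*$, up to its first election. Define a potential $\Psi\ge0$ as follows.

- At the first round $t$ of a window, $\Psi=\sum_{k\ne k^*}\psi_k(\Phi_k/t)$.
- At the start of a guarded epoch, $\Psi=2\min(G(w/8),\Lambda_r)$.
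- At the start of an election, or at the end of the block, $\Psi=0$.

If a betting epoch starts with all $w_k\le1$, its potential is $O(\sqrt M)$. For large $q$ it is therefore at most $M^3/2$. Because of trimming, the block starts with $\Psi\le2\Lambda_r$.

We will show that every epoch before the election satisfies
$$\mathbb E[U_i+\Psi'\mid\text{past}]\le\Psi+\Gamma,\qquad\Gamma=(\ln2+\eta)\Big((1+\eta)\sum_{k\ne k^*}a_k+\eta\Big)+\eta.\tag{12}$$

**Step 3. Betting epochs.**

Take a window starting at round $t$, and an arm $k\ne k^*$. Put $\gamma=L/t\le1/M$ and $v=\Phi_k/t$. Let $v'$ be the updated credit divided by $t+L$, computed as if there were no alarm.

If $k$ is rich, then $p_k=\gamma/(\lambda_kv)$. By Lemma 1 and (11),
$$\begin{aligned}
\mathbb E[-\ln v']&\le-\ln v+\gamma-p_k\kappa_k,\\
\mathbb Ev'&\le v+\gamma,\\
\mathbb E\,v'^{-1/2}&\le v^{-1/2}\big(1+\gamma/2-p_k\zeta\big)\le v^{-1/2}+b_k\gamma .
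\end{aligned}$$
The expected cost added for $k$ is at most $p_k(\Delta_k+\eta)=a_kp_k\kappa_k$. Therefore
$$\mathbb E\big[\text{cost of }k+\psi_k(v')\big]\le\psi_k(v)+\gamma\big((1+\eta)a_k+\beta b_k\big).\tag{13}$$

If $k$ is poor, then $v<q^2/M=q^{-10}$, and its credit is multiplied by at least $1+q^{-3}$. Thus $-\ln v'\le-\ln v+\gamma$ and $v'\le v+\gamma$. Moreover,
$$v'^{-1/2}\le v^{-1/2}\sqrt{\frac{1+q^{-12}}{1+q^{-3}}}\le v^{-1/2}\Big(1-\frac1{4q^3}\Big)\le v^{-1/2}-\frac{q^2}4 .$$
For $q\ge4/\beta$, this decrease pays for the cost $q$. So (13) holds again.

We now bound the effect of alarms. Let
$$\delta=\tfrac13\min\big(\mu^*-m,\ m-\max_{k\ne k^*}\mu_k\big),$$
and take $q\ge1/\delta$. In a late window, every average mean is within $\delta$ of its limit, and $Kq\le\delta L$.

By Lemma 1, a poor arm triggers an alarm with probability at most $e^{-2\delta^2q}$. The reward $Y$ is at least the total reward of arm $k^*$ over the window, minus $Kq$. By Hoeffding's inequality, $\mathbb P(Y<mL)\le e^{-2\delta^2L}$. The epoch therefore has an alarm with probability at most $MKe^{-2\delta^2q}$.

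An alarm adds $G(1/(4M))$ to the cost and leaves $\Psi'\le2G(1/(32M))$. Its expected contribution is at most
$$3G(1/(32M))\,MKe^{-2\delta^2q},$$
which is below $\eta$ for large $q$.

Without an alarm, (P1) shows that the next epoch of the block, if there is one, is again a betting epoch. The formula for the potential is then unchanged. Finally, the values of $\gamma$ over an epoch sum to $\sum_{j<M}1/(M+j)\le\ln2+1/M$. Summing (13) over arms and windows proves (12) for betting epochs.

**Step 4. Guarded epochs.**

Here $w<2/M$, so $\alpha<1/(4M)$ and $U_i\ge M^3$. By definition $\Psi=2U_i$. By (P2), all $w_k'\le1$. If the next step is a betting epoch, it follows that $\Psi'\le M^3/2\le U_i/2$.

Under Assumption 2, every late epoch has average gaps of at least $3\Delta/4$, so (8) applies to all arms. For large $q$ we have $\Delta/4\ge2/M$, and hence
$$\mathbb P(w'<2/M)\le2Ke^{-\Delta^2M^2/2}\le1/256 .$$
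On this event, $w'\ge w/4$ gives $\Psi'\le128U_i$. Altogether $\mathbb E[U_i+\Psi']\le2U_i=\Psi$, which proves (12).

**Step 5. Conclusion.**

Summing (12) over the block gives $u(\theta)\le\Gamma2^r+2\Lambda_r$. By Lemma 4, $\limsup R_T/\ln T\le\Gamma/\ln2$.

The algorithm depends neither on $\eta$ nor on the $\kappa_k$. Letting $\eta\to0$ and then $\kappa_k\to\mathcal K(\nu_k,\mu^*)$ proves (3) and (4). □
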